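\documentclass[a4paper,11pt]{article}
\usepackage[margin=22mm]{geometry}
\usepackage{amsmath,amsthm,amssymb,algorithm,algorithmic,hyperref}
\newcommand{\rE}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\oF}{\overline{\cF}}
\newcommand{\oG}{\overline{\cG}}
\newcommand{\BYM}{B_{\mathrm{YM}}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{df}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}

\title{Instance-Optimal Empirical Hypothesis Space Reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

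\begin{document}
\maketitle

\begin{abstract}
Theoretical rules for tuning regularization rely on uniform deviation bounds, and they inherit the slack of those bounds. Yabe and Maehara reduced this slack by discarding hypotheses of large empirical risk. We study a different reduction: group the hypotheses by their empirical risk and empirical regularizer, keep one random member of each group, and select on held-out samples. No complexity bound is needed as input. For bounded losses and regularizers, this halves the main term of their bound and evaluates it on a smaller set, at a dimension-free additive cost. For finite spaces and the variance regularizer, the algorithm is instance-optimal with leading constant one. Suppose that a learner who knows the risks and variances, approximately and up to relabeling, can guarantee error $\varepsilon$ from $(1-2\eta)n$ samples. Then our algorithm has error $\varepsilon+O(\eta^{-1}\sqrt{\log n/n})$ from $n$ samples, however large the space is. The order $\sqrt{\log n/n}$ cannot be improved, and no monotone variance penalty has this property.
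\end{abstract}

\section{Introduction}
Given $n$ i.i.d.\ samples, regularized empirical risk minimization returns a solution of
\begin{align}
\min_{h\in\cH}\ L_n(h)+\frac{\lambda}{\sqrt n}\,r_n(h), \label{eq:rerm}
\end{align}
where $L_n$ is the empirical risk and $r_n$ is a regularizer. Maurer and Pontil~\cite{MP} took $r_n$ to be the sample standard deviation of the loss. They obtained a generalization error of order $\sqrt{V^*\log|\cH|/n}+\log|\cH|/n$, where $V^*$ is the loss variance of an optimal hypothesis and $|\cH|$ may be replaced by a covering number. Yabe and Maehara~\cite{YM} showed, for general regularizers, that $\lambda$ only has to reflect the complexity of a neighborhood of the optimum.

Their guarantee can still be far from the best possible. The radius of the neighborhood is set by the complexity of all of $\cH$, and every hypothesis in the neighborhood is charged, including those that are easy to tell apart from the optimum. One may therefore ask for a reduction after which all remaining dependence on $\cH$ is unavoidable.

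\paragraph{Our contribution}
We give an algorithm that reduces $\cH$ to at most $n^2$ hypotheses and selects among them on a fraction $\eta$ of the samples. For losses in $[0,1]$ and confidence $1-\delta$, we prove the following.

First, for any $\cH$ and any bounded regularizer, the factor $2$ in the main term of \cite[Theorem~9]{YM} becomes $1$. The complexity is measured only on hypotheses close to the optimum in both risk and regularizer, and this localization can be iterated (Theorem~\ref{thm:local}). The costs are the held-out samples and a dimension-free additive term.

Second, for finite $\cH$ and the variance regularizer, the algorithm competes with \emph{every} learner (Theorem~\ref{thm:opt}). This is our main result. The competitor is told the unordered list of all pairs (risk, standard deviation), up to a small tolerance, and must work for all distributions consistent with that list. If it finds a hypothesis of error at most $\varepsilon$ and standard deviation at most $s$ from $(1-2\eta)n$ samples, then our output $\hat h$ satisfies
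\begin{align}
L^*(\hat h)-L^*_{\min}\le \varepsilon+O\left(\frac{s}{\eta}\sqrt{\frac{\log(n/\delta)}{n}}+\frac{\log(n/\delta)}{\eta^2n}\right). \label{eq:intro}
\end{align}
Here $L^*$ is the true risk. The hidden constant is absolute, and $s=1/2$ is always allowed.

Third, the term $s\sqrt{\log(n/\delta)/n}$ is necessary (Theorem~\ref{thm:price}). Moreover, \eqref{eq:intro} cannot be reached by tuning \eqref{eq:rerm}. There are instances on which our error is zero and every monotone variance penalty has error of order $\sqrt{\log|\cH|/n}$ (Proposition~\ref{prop:sep}).

\paragraph{Related studies}
Localization and its iteration go back to \cite{BBM,Kol}, and Namkoong and Duchi~\cite{ND} applied localization to variance-based regularization. The strongest general variance-dependent rates that we know are those of Xu and Zeevi~\cite{XZ}, who use a nonlinear penalty on a centered second moment. Proposition~\ref{prop:sep} covers such penalties. Data-driven localization by risk is developed in \cite{ZF,KLBA}, and \cite{KLBA} also uses held-out data to avoid complexity inputs. For binary classification, the minimax rate at each value of the optimal risk was recently determined up to constants~\cite{MQZ}. These works bound the error by a complexity measure. They do not compare it with that of the best learner for each list of risks and variances.

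Comparison with an oracle that knows the parameters up to a permutation comes from compound decision theory; see~\cite{Wei}. The benefit of having many good alternatives, with corresponding lower bounds, has been studied for adaptively sampled bandit arms~\cite{KJ,ZSSJ}. Xiao et al.~\cite{Xiao} rule out a different, purely multiplicative, form of instance optimality in batch selection.

Several of our tools are known. Selecting among representatives of data-dependent cells resembles the aggregation of leaders in~\cite{RST}, where the cells lie in function space. Obtaining competitive guarantees from a statistic with few values is the idea behind the method of types and~\cite{ADOS}. Our validation combines empirical Bernstein bounds~\cite{MP} with pairwise comparisons as in~\cite{Cat}, and fast rates for hold-out selection appear in~\cite{BM}. The optimality proof uses Csisz\'ar's conditioning argument~\cite{Csi} and a likelihood-ratio converse in the style of~\cite{VH}. To our knowledge, the reduction and its optimality are new.

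\section{Preliminary}
\subsection{Risk minimization problem}
Let $X\sim\cP$, and let $\ell(h,X)\in[0,1]$ be the loss of $h\in\cH$. We write $L^*(h)$ and $\sigma(h)$ for its mean and standard deviation. The generalization error is $\cE(h):=L^*(h)-L^*_{\min}$, where $L^*_{\min}:=\min_hL^*(h)$. We assume throughout that minima are attained and that all selections are measurable.

Fix $n\ge16$, $\delta\in(0,1/2]$, and an integer $k$ with $2\le k\le n/4$. Put
\[
m:=n-k,\qquad \eta:=\frac kn,\qquad \Lambda:=\log\frac{32n^4}{\delta},\qquad \rho:=\frac{2000\,\Lambda}{\eta^2m}.
\]
The first $m$ samples are for training and the last $k$ are for validation. Let $L_m(h)$ and $V_m(h)$ be the mean and unbiased variance of the training losses. An ideal regularizer $r^*:\cH\to[0,\infty)$ is estimated from the training samples by $r_m:\cH\to[0,1]$. The \emph{variance regularizer} is $r^*=\sigma$ with $r_m=\sqrt{V_m}$. Let $h^*$ be a minimizer of $L^*$ with the least value of $r^*$.

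\subsection{Existing study: reduction by empirical risk}\label{sec:YM}
At sample size $m$, the result of Yabe and Maehara has four ingredients.
\begin{itemize}
\item[(a)] With probability at least $1-\delta/m$, $|r^*-r_m|\le\Delta$ on $\cH$.
\item[(b)] With probability at least $1-\delta/m$, $|L^*-L_m|\le\alpha r^*/\sqrt m+\beta$ on $\cH$.
\item[(c)] For each fixed $\cF\subseteq\cH$, with probability at least $1-(m-2)\delta/m$, $|L^*-L_m|\le\mu(\cF)r^*/\sqrt m+\nu(\cF)$ on $\cF$. The set functions $\mu$ and $\nu$ are monotone, and $\mu\le\alpha$.
\item[(d)] A computable monotone upper bound on $\sup_{\cG}r_m$ is available for each $\cG\subseteq\cH$, and it never exceeds a deterministic number $u^*(\cG)$.
\end{itemize}
Their algorithm takes $\Delta,\alpha,\beta,\mu$ and the bound in (d) as inputs.

\begin{thm}[{\cite[Theorem 9]{YM}}]\label{thm:YM}
With probability at least $1-\delta$, the error of that algorithm is at most
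\[
\BYM:=\frac{2\mu(\oF)}{\sqrt m}\bigl(r^*(h^*)+\Delta\bigr)+2\nu(\oF),
\]
where
\begin{align*}
\oF&:=\{h:\cE(h)\le\alpha(5u^*(\oG)+6\Delta)/\sqrt m+7\beta\},\\
\oG&:=\{h:\cE(h)\le\alpha(6r^*(h)+11\Delta)/\sqrt m+7\beta\}.
\end{align*}
\end{thm}
We use this theorem only for comparison.

\section{Main Results}
\subsection{Terminology}
The first definition extends (a)--(c) to any number of stages. It is used only in the analysis.

\begin{df}\label{df:local}
Let $(\mu_j,\nu_j,\Delta_j)$, $0\le j\le J$, be deterministic nonnegative triples. Set $\tau_j:=2\Delta_j+1/m$, $\cF_0:=\cH$, and
\[
\cF_{j+1}:=\Bigl\{h\in\cF_j:\ |r^*(h)-r^*(h^*)|\le\tau_j,\ \ \cE(h)\le\frac{\mu_j(2r^*(h^*)+\tau_j)}{\sqrt m}+2\nu_j+\frac1m\Bigr\}.
\]
The triples form a \emph{localization at level $\delta'$} if, with probability at least $1-\delta'$,
\begin{align}
|L^*(h)-L_m(h)|\le\frac{\mu_jr^*(h)}{\sqrt m}+\nu_j,\quad |r^*(h)-r_m(h)|\le\Delta_j\qquad(j\le J,\ h\in\cF_j). \label{eq:local}
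\end{align}
\end{df}

The second definition is our benchmark for finite $\cH$. An \emph{instance} is a distribution of the loss vector $(\ell(h,X))_{h\in\cH}\in[0,1]^{\cH}$, with arbitrary dependence between coordinates. A \emph{learner} is a randomized map from i.i.d.\ loss vectors to $\cH$. Subscripts indicate the instance.

\begin{df}\label{df:att}
An instance $\cQ$ is \emph{similar} to $\cP$ if some permutation $\pi$ of $\cH$ satisfies
\[
|L^*_{\cQ}(\pi h)-L^*_{\cP}(h)|\le\rho,\qquad|\sigma_{\cQ}(\pi h)-\sigma_{\cP}(h)|\le\sqrt\rho\qquad(h\in\cH).
\]
A pair $(\varepsilon,s)$ is \emph{attainable at $\cP$} if some learner with $n-2k$ samples has the following property. Under every $\cQ$ similar to $\cP$, with probability at least $\delta$, its output $h$ satisfies $\cE_{\cQ}(h)\le\varepsilon$ and $\sigma_{\cQ}(h)\le s$.
\end{df}

This learner may be designed for $\cP$, and it needs to succeed only with probability $\delta$, rather than $1-\delta$. Up to relabeling, it knows all risks to within $O(\Lambda/n)$ and all standard deviations to within $O(\sqrt{\Lambda/n})$ when $\eta$ is fixed. Neither tolerance depends on $|\cH|$.

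\subsection{Reduction to random representatives}
A \emph{cell} is a square $[\frac im,\frac{i+1}m)\times[\frac jm,\frac{j+1}m)$ with $i,j\in\{0,\dots,m\}$. There are $M:=(m+1)^2$ cells. A hypothesis \emph{falls in} the cell that contains $(L_m(h),r_m(h))$.

For a $[0,1]$-valued function $Z$ of $X$, let $\bar Z$ and $\hat V(Z)$ be its mean and unbiased variance on the validation samples. Define
\[
w(Z,t):=\sqrt{2\hat V(Z)t/k}+4t/k,\qquad t_i:=\log(32i^2/\delta).
\]

\begin{algorithm}[ht]
\caption{Reduction to random representatives}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $n$ samples, $k$, $\delta$, and the regularizer $r_m$
\ENSURE A hypothesis $\hat h$
\STATE For $i=1,\dots,\lceil\log_2n\rceil$, let $g_i$ minimize $L_m+2^ir_m/\sqrt m$ over $\cH$.
\STATE For each nonempty cell, append to the list $g_1,g_2,\dots$ one hypothesis that falls in it. Choose this \emph{representative} uniformly at random if $\cH$ is finite, and arbitrarily otherwise.
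\STATE Let $\hat h$ be the $g_i$ that minimizes $\bar Z_i+w(Z_i,t_i)$, where $Z_i=\ell(g_i,\cdot)$.
\STATE While some $g_i$ satisfies $\bar Z-w(Z,\Lambda)>1/2$ for $Z=(1+\ell(\hat h,\cdot)-\ell(g_i,\cdot))/2$, replace $\hat h$ by $g_i$.
\end{algorithmic}
\end{algorithm}

The list has at most $n^2$ entries, so $t_i\le\Lambda$. Line~4 terminates because each replacement lowers the validation risk. Lines~2 and~3 are the essential steps. Lines~1 and~4 are needed only for parts (ii) and (iii) of Corollary~\ref{cor}.

\begin{rmk}
For finite $\cH$ and the variance regularizer, Line~2 takes one pass over the table of losses. For infinite $\cH$, it requires up to $M$ feasibility problems, which may be nonconvex. Our claims concern statistical error, and we have not optimized numerical constants.
\end{rmk}

\subsection{Analysis of the generalization error}
\begin{thm}\label{thm:local}
For any $\cH$ and any localization at level $\delta'$, with probability at least $1-\delta-\delta'$,
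\[
\cE(\hat h)\le\frac{\mu_J}{\sqrt m}\bigl(r^*(h^*)+\tau_J\bigr)+\nu_J+R_J,\qquad
R_J:=5\sup_{h\in\cF_{J+1}}\sigma(h)\sqrt{\frac\Lambda k}+\frac{16\Lambda}k.
\]
\end{thm}

The supremum is at most $1/2$. For the variance regularizer it is also at most $\sigma(h^*)+\tau_J$. Since the algorithm does not see the localization, one may use the best localization for the unknown distribution. The next corollary makes the comparison with Theorem~\ref{thm:YM} explicit.

\begin{cor}\label{cor}
Each of the following error bounds holds with probability at least $1-2\delta$.

(i) Assume (a)--(d) with $\Delta,\beta\ge1/m$. Take $J=1$ and the triples $(\alpha,\beta,\Delta)$ and $(\mu(\cF_1),\nu(\cF_1),\Delta)$. Then $\cF_1\subseteq\oF$ and
\[
\cE(\hat h)\le\frac{\mu(\cF_1)}{\sqrt m}\Bigl(r^*(h^*)+2\Delta+\frac1m\Bigr)+\nu(\cF_1)+R_1.
\]

(ii) For the variance regularizer, assume (a)--(d) with $u^*\equiv1$ and $2\log(2/\delta)\le\mu(\oF)^2\le m\Delta^2$, as in \cite[Section~3.2]{YM}. Then $\cE(\hat h)\le40\BYM/\eta$.

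(iii) Let $\cH\subseteq\mathbf R^d$ be bounded, let $\ell$ be Lipschitz in $h$ uniformly in $X$, and suppose that $\Var[\ell(h,X)-\ell(h^*,X)]\le b\,\cE(h)$ for all $h$. Then $\cE(\hat h)=O((d\log n+\Lambda/\eta)/n)$. The constant depends on $b$, the diameter of $\cH$, and the Lipschitz constant.
\end{cor}

Part (i) halves the coefficients of $r^*(h^*)$ and $\nu$, and it shrinks the set. The term $R_1$ can outweigh this gain when $\mu(\oF)$ is small. Part (ii) shows that, for the variance regularizer and fixed $\eta$, at most a constant factor is lost even then. The locally quadratic setting of \cite[Corollary~11]{YM} satisfies the assumptions of (iii), with $b=\max\{c_\ell^2/a,1/\gamma_0\}$ in their notation. Their rate $\sqrt{\log n/n}$ thus becomes $\log n/n$. This fast rate is classical for unregularized minimization~\cite{BBM,Kol}, and (iii) shows that our algorithm retains it.

We now state the main theorem, which involves no complexity measure.

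\begin{thm}\label{thm:opt}
Let $\cH$ be finite, and run Algorithm~\ref{alg} with the variance regularizer. For every instance $\cP$ and every pair $(\varepsilon,s)$ attainable at $\cP$, with probability at least $1-\delta$,
\[
\cE(\hat h)\le\varepsilon+2s\sqrt\rho+5\rho.
\]
\end{thm}

Consider any method whose guarantee at sample size $n-2k$ depends only on the unordered risks and variances. Examples are the results of \cite{MP,YM,XZ} when the complexity of a set is bounded through its cardinality. The largest value of that guarantee over similar instances is attainable with $s=1/2$. Algorithm~\ref{alg} therefore meets every such guarantee up to $\sqrt\rho+5\rho$. Moreover, if $\varepsilon\gg s\sqrt{\Lambda/n}+\Lambda/n$, letting $\eta\to0$ slowly gives error $(1+o(1))\varepsilon$ with $1+o(1)$ times the competitor's samples.

The benchmark takes the worst case over the dependence between losses. We do not claim optimality against a learner who also knows that dependence. Favorable dependence is exploited through Theorem~\ref{thm:local}, which holds for the same algorithm.

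For fixed $\eta$, the term $s\sqrt\rho$ has the correct order.

\begin{thm}\label{thm:price}
Fix $\zeta\in(0,1/2)$ and $\eta_0>0$. There is $c>0$ such that the following holds for all large $n$, whenever $\eta\ge\eta_0$ and $n^\zeta\sqrt{\Lambda/n}\le s\le1/2$. For some finite $\cH$ and every learner with $n$ samples, there is an instance at which $(0,s)$ is attainable, but on which the learner has error at least $cs\sqrt{\Lambda/n}$ with probability greater than $\delta$.
\end{thm}

\section{Comparison on a Synthetic Instance}
The following example shows that the improvement concerns the algorithms themselves, and not only their bounds. Let $2\sqrt{\Lambda/k}\le\gamma\le1/32$ and $K:=\lceil(n+1)\Lambda e^{102n\gamma^2}\rceil$. There are $K+1$ hypotheses with independent losses. The loss of $h^*$ is uniform on $\{0,1\}$. Each other hypothesis has loss $3/4$ with probability $1/2+2\gamma$ and loss $1/4$ otherwise. Its error is $\gamma=\Theta(\sqrt{\log|\cH|/n})$.

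\begin{prop}\label{prop:sep}
On this instance, each of the following holds with probability at least $1-\delta$.

(i) Algorithm~\ref{alg} with the variance regularizer returns $h^*$.

(ii) Every minimizer of $L_n(h)+\varphi(W_n(h))$ has error $\gamma$. This holds simultaneously for all nondecreasing real functions $\varphi$, and for $W_n$ equal to the sample variance or to the empirical second moment about any center in $[0,1]$.

Statement (ii) also holds for any fixed subsample of size at least $n/2$.
\end{prop}

Because (ii) is simultaneous, the penalty and the center may depend on the data. It therefore covers unregularized minimization, variance-based regularization with any coefficient, including those of \cite{MP,YM}, and moment penalization~\cite{XZ}.

\appendix
\section{Proofs}
\subsection{The validation step}
\begin{lem}[{\cite[Theorems 3 and 10]{MP}}]\label{lem:MP}
Let $Z\in[0,1]$ have standard deviation $\sigma$. Let $\bar Z$ and $\hat V$ be the mean and unbiased variance of $l\ge2$ independent copies. For $t>0$, with probability at least $1-4e^{-t}$,
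\[
|\bar Z-\rE Z|\le\sigma\sqrt{2t/l}+t/(3l),\qquad\bigl|\sqrt{\hat V}-\sigma\bigr|\le2\sqrt{t/l}.
\]
\end{lem}

\begin{lem}\label{lem:val}
Condition on the training samples and the list. With probability at least $1-\delta/2$, for all $i$,
\begin{align}
\cE(\hat h)&\le\cE(g_i)+\sigma(g_i)\sqrt{8t_i/k}+14t_i/k,\label{eq:val1}\\
\cE(\hat h)&\le\cE(g_i)+\sqrt{8\Var_X[\ell(\hat h,X)-\ell(g_i,X)]\,\Lambda/k}+28\Lambda/k.\label{eq:val2}
\end{align}
\end{lem}
\begin{proof}
On the event of Lemma~\ref{lem:MP} with $l=k$,
\[
|\bar Z-\rE Z|\le w(Z,t)\le\sqrt{2\Var[Z]\,t/k}+7t/k.
\]
Apply this to each $Z_i$ with $t=t_i$, and to each $(1+Z_i-Z_j)/2$ with $t=\Lambda$. The total failure probability is at most $\sum_i\delta/(8i^2)+\delta/8\le\delta/2$.

The choice in Line~3 has risk at most $\bar Z_i+w(Z_i,t_i)\le L^*(g_i)+2w(Z_i,t_i)$. Each replacement in Line~4 lowers the true risk. This proves \eqref{eq:val1}. At termination, every $Z$ in Line~4 has $\rE Z-1/2\le2w(Z,\Lambda)$, which gives \eqref{eq:val2}.
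\end{proof}

\subsection{Proofs of Theorem~\ref{thm:local} and Corollary~\ref{cor}}
\begin{proof}[Proof of Theorem~\ref{thm:local}]
Let $g$ represent the cell in which $h^*$ falls, so that
\begin{align}
L_m(g)\le L_m(h^*)+1/m,\qquad|r_m(g)-r_m(h^*)|\le1/m.\label{eq:same}
\end{align}
Assume \eqref{eq:local}, and note that $h^*\in\cF_j$ for all $j$. If $g\in\cF_j$ with $j\le J$, then $|r^*(g)-r^*(h^*)|\le\tau_j$, and hence
\begin{align}
\cE(g)\le\frac{\mu_j(r^*(h^*)+\tau_j)}{\sqrt m}+\nu_j+\frac1m+\bigl(L_m(h^*)-L^*(h^*)\bigr).\label{eq:step}
\end{align}
Bounding the last term by \eqref{eq:local} shows that $g\in\cF_{j+1}$. By induction, $g\in\cF_{J+1}$ and \eqref{eq:step} holds for $j=J$. By Lemma~\ref{lem:MP}, the last term is also at most $\sigma(h^*)\sqrt{2\Lambda/m}+\Lambda/(3m)$, except with probability $4e^{-\Lambda}\le\delta/2$. Now apply \eqref{eq:val1} to $g$ and use $k\le m$.
\end{proof}

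\begin{proof}[Proof of Corollary~\ref{cor}]
(i) By (a)--(c), the two triples form a localization at level $\delta$. Since $h^*\in\oG$, (a) and (d) give $r^*(h^*)\le u^*(\oG)+\Delta$. Every $h\in\cF_1$ thus satisfies $\cE(h)\le\alpha(2u^*(\oG)+5\Delta)/\sqrt m+3\beta$, so $\cF_1\subseteq\oF$. Apply Theorem~\ref{thm:local}.

(ii) Write $\mu=\mu(\oF)$. We have $\BYM\ge2\mu^2/m$, so we may assume that $\mu<\sqrt m$. Line~1 then contains an index $i$ with $\lambda:=2^i\in[2\mu,4\mu)$. For $g=g_i$,
\[
L_m(g)-L_m(h^*)\le\lambda\bigl(r_m(h^*)-r_m(g)\bigr)/\sqrt m.
\]
Assume the events in (a), (b), and (c) for $\oF$. Since $\lambda\le4\alpha$ and $r_m\in[0,1]$,
\[
\sqrt m\,(\cE(g)-2\beta)\le(\alpha-\lambda)r_m(g)+(\alpha+\lambda)r_m(h^*)+2\alpha\Delta\le\alpha(5+2\Delta).
\]
Thus $g\in\oF$. Applying (a) and (c) to $g$ and $h^*$ gives
\[
\cE(g)+\frac{(\lambda-\mu)\sigma(g)}{\sqrt m}\le\frac{(\lambda+\mu)\sigma(h^*)+2\lambda\Delta}{\sqrt m}+2\nu(\oF)\le4\BYM.
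\]
Also $t_i\le\log(256\mu^2)+\log(2/\delta)\le4\mu^2$, because $i\le4\mu$ and $\mu^2\ge2\log(2/\delta)\ge2\log4$. Using $\lambda-\mu\ge\mu$ and $k\ge\eta m$ in \eqref{eq:val1}, we obtain
$\cE(\hat h)\le(24/\sqrt\eta+28/\eta)\BYM\le40\BYM/\eta$.

(iii) Take a $1/m$-net of $\cH$ of size $N$ with $\log N=O(d\log n)$, and put $t=\log(N/\delta)$. By Bernstein's inequality, with probability at least $1-\delta$ every net point $h$ satisfies
\[
\cE(h)\le L_m(h)-L_m(h^*)+\sqrt{2b\,\cE(h)t/m}+2t/(3m).
\]
Hence $\cE(h)\le2(L_m(h)-L_m(h^*))+(2b+2)t/m$. By Lipschitz continuity, the representative $g$ in \eqref{eq:same} has $\cE(g)=O(t/m)$. For this $g$, the variance in \eqref{eq:val2} is at most $b\bigl(\cE(\hat h)^{1/2}+\cE(g)^{1/2}\bigr)^2$. The inequality $\sqrt{xy}\le(x+y)/2$ then gives $\cE(\hat h)\le3\cE(g)+(16b+56)\Lambda/k$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:opt}}
We show that if Line~2 is likely to miss all good hypotheses, then bad hypotheses are numerous enough to hide the good ones from every learner.

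Put $\kappa:=\Lambda/m$ and $\theta:=\rho/5=400\kappa/\eta^2$. Note that $1/m\le\kappa$ and $2/m\le\sqrt\kappa$. The \emph{type} of a law $P$ on $[0,1]$ is $z(P):=(a_P,\sigma_P)$, its mean and standard deviation. Similarly, $z(h):=(L^*(h),\sigma(h))$ under $\cP$. We call $(a',\sigma')$ \emph{$v$-close to} $(a,\sigma)$ if
\[
|a'-a|\le\sigma\sqrt v+v,\qquad|\sigma'-\sigma|\le\sqrt v.
\]
The triangle inequality gives a composition rule: if $z'$ is $v$-close to $z$ and $z''$ is $v'$-close to $z'$, then $z''$ is $(\sqrt v+\sqrt{v'})^2$-close to $z$.

Let $H^2(P,Q):=\int(\sqrt{dP}-\sqrt{dQ})^2$. We use the standard inequalities $H^2\le\KL\le\chi^2$ and $H^2\le2\,\mathrm{TV}$.

\begin{lem}\label{lem:hell}
With $H=H(P,Q)$, we have $|\sigma_P-\sigma_Q|\le H$, and $z(P)$ is $4H^2$-close to $z(Q)$.
\end{lem}
\begin{proof}
For $y\in[0,1]$, the norms of $x\mapsto x-y$ in $L^2(P)$ and $L^2(Q)$ differ by at most $H$, by the triangle inequality. Minimizing over $y$ proves the first claim. Taking $y=a_Q$ and applying Cauchy--Schwarz,
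\[
|a_P-a_Q|=\Bigl|\int(x-y)(\sqrt{dP}+\sqrt{dQ})(\sqrt{dP}-\sqrt{dQ})\Bigr|\le(2\sigma_Q+H)H.\qedhere
\]
\end{proof}

The next lemma is Csisz\'ar's argument~\cite{Csi} applied to a cell.

\begin{lem}\label{lem:cond}
Suppose that a hypothesis with loss law $P$ falls in a cell $C$ with probability $p>0$. Then there is a law $\bar Q$ such that $m\KL(\bar Q\|P)\le\log(1/p)$ and $z(\bar Q)$ is $\kappa$-close to every point of $C$.
\end{lem}
\begin{proof}
Let $W$ be $P^m$ conditioned on falling in $C$. It is exchangeable; call its marginal $\bar Q$. Then
\[
\log(1/p)=\KL(W\|P^m)=\KL(W\|\bar Q^m)+m\KL(\bar Q\|P)\ge m\KL(\bar Q\|P).
\]
Let $(a_0,r_0)$ be the lower corner of $C$. The law $\bar Q$ is the $W$-average of the empirical laws of the samples. Each of these has mean in $[a_0,a_0+1/m]$ and standard deviation $\sqrt{(1-1/m)V_m}\in[r_0-1/m,r_0+1/m]$. Hence $a_{\bar Q}\in[a_0,a_0+1/m]$, and the law of total variance gives $\sigma_{\bar Q}\in[r_0-1/m,r_0+2/m]$.
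\end{proof}

A bound on $\KL$ controls only the mean of the log-likelihood ratio. The next lemma perturbs both laws so that its upper tail is controlled too. This step yields the constant one in Theorem~\ref{thm:opt}.

\begin{lem}\label{lem:hide}
Suppose that $\theta\le D:=\KL(\bar Q\|P)<\infty$ and that $z(\bar Q)$ is $9\kappa$-close to $(a,\sigma)$. There are laws $Q$ and $\tilde P$ on $[0,1]$ with the following properties.

(i) $|a_Q-a|\le27\kappa$, $\ |\sigma_Q-\sigma|\le6\sqrt\kappa$, $\ |a_{\tilde P}-a_P|\le\theta$, and $|\sigma_{\tilde P}-\sigma_P|\le\sqrt{2\theta}$.

(ii) Let $N\ge e^{mD-2\Lambda}$ and $l\le(1-\eta)m$. Draw $\omega$ uniformly from $\{1,\dots,N\}$. Given $\omega$, draw $N$ independent vectors, the $\omega$th from $Q^l$ and the others from $\tilde P^l$. Any randomized rule that observes these vectors guesses $\omega$ with probability at most $e^{-\Lambda}$.
\end{lem}
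\begin{proof}
\emph{Construction of $\tilde P$.} Let $f=d\bar Q/dP$, $T=2D/\theta\ge2$, $A=\{\log f>T\}$, and $q=\bar Q(A)$. The integrand in $D=\int(f\log f-f+1)\,dP$ is nonnegative, and it is at least $(T-1)f$ on $A$. Hence $q\le D/(T-1)\le\theta$. Define
\[
d\tilde P:=\frac{1+f\mathbf 1_A}{1+q}\,dP.
\]
Then $\mathrm{TV}(\tilde P,P)\le\theta$. With Lemma~\ref{lem:hell}, this gives the claims on $\tilde P$ in (i).

\emph{Construction of $Q$.} Write $(\bar a,\bar\sigma)=z(\bar Q)$. Closeness implies $|a-\bar a|\le3\bar\sigma\sqrt\kappa+18\kappa$. Set $dQ:=(1+\xi(x-\bar a))\,d\bar Q$, which is a law with mean $\bar a+\xi\bar\sigma^2$ whenever $|\xi|\le1$. If $\bar\sigma<3\sqrt\kappa$, take $\xi=0$. Otherwise choose $|\xi|\le3\sqrt\kappa/\bar\sigma\le1$ so that $|a_Q-a|\le18\kappa$. In both cases $|a_Q-a|\le27\kappa$ and $\chi^2(Q\|\bar Q)=\xi^2\bar\sigma^2\le9\kappa$. Lemma~\ref{lem:hell} gives $|\sigma_Q-\bar\sigma|\le3\sqrt\kappa$, which completes (i).

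\emph{The likelihood ratio.} Let $Y=\mathbf 1_{A^c}\log f$. Then $\bar Q$-almost surely $\log(d\bar Q/d\tilde P)\le q+Y$ and $Y\le T$. Moreover, $\rE_{\bar Q}Y\le D-Tq\le D-q$. For every real $y$,
\[
y^2\le(2+\max\{y,0\})(y-1+e^{-y}).
\]
For $y\le0$ this follows from Taylor's formula. For $y\ge0$, the right side minus the left is $y-2+(2+y)e^{-y}$, which vanishes at $0$ and is nondecreasing. Substituting $y=\log f$ and integrating over $A^c$ against $\bar Q$ gives $\rE_{\bar Q}Y^2\le(2+T)D\le2TD$.

Take $\lambda=\eta/(4T)$. Since $e^x\le1+x+x^2$ for $x\le1$,
\[
\log\rE_{\bar Q}e^{\lambda(q+Y)}\le\lambda D+2\lambda^2TD=\lambda D(1+\eta/2).
\]
As $l(1+\eta/2)\le(1-\eta/2)m$, Markov's inequality yields
\begin{align}
\bar Q^l\Bigl(\log\frac{d\bar Q^l}{d\tilde P^l}>(1-\eta/4)mD\Bigr)\le e^{-\lambda\eta mD/4}=e^{-\eta^2m\theta/32}\le e^{-12\Lambda}.\label{eq:LR}
\end{align}

\emph{Proof of (ii).} Let $E_i$ be the event that the rule guesses $i$. Let $\mathbb P_i$ be the law given $\omega=i$, and let $\bar{\mathbb P}_i$ be the same law with $\bar Q$ in place of $Q$. Let $\mathbb P_0$ be the law under which all vectors come from $\tilde P^l$. By \eqref{eq:LR},
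\[
\bar{\mathbb P}_i(E_i)\le e^{-12\Lambda}+e^{(1-\eta/4)mD}\,\mathbb P_0(E_i).
\]
The events $E_i$ are disjoint, and $\eta mD/4\ge100\Lambda$. Therefore
\[
\frac1N\sum_i\bar{\mathbb P}_i(E_i)\le e^{-12\Lambda}+e^{2\Lambda-\eta mD/4}\le2e^{-12\Lambda}.
\]
By Cauchy--Schwarz, $\mathbb P_i(E_i)^2\le(1+9\kappa)^l\,\bar{\mathbb P}_i(E_i)\le e^{9\Lambda}\,\bar{\mathbb P}_i(E_i)$. By Jensen's inequality, the success probability is at most $(2e^{-3\Lambda})^{1/2}\le e^{-\Lambda}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
Define
\[
\cS:=\{h:\cE_{\cP}(h)\le\varepsilon+2\rho,\ \sigma_{\cP}(h)\le s+\sqrt\rho\}.
\]
If $\cQ$ is similar to $\cP$ through $\pi$, then every $h$ with $\cE_{\cQ}(h)\le\varepsilon$ and $\sigma_{\cQ}(h)\le s$ lies in $\pi(\cS)$. In particular, $\cS$ is nonempty. Call $g$ \emph{bad} if there is no $h\in\cS$ such that $z(g)$ is $\rho$-close to $z(h)$. Members of $\cS$ are not bad. We claim that
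\begin{align}
\Pr(\text{all representatives are bad})\le\delta/2.\label{eq:claim}
\end{align}
A representative $g$ that is not bad has $\cE(g)\le\varepsilon+s\sqrt\rho+4\rho$ and $\sigma(g)\le s+2\sqrt\rho$. Since $\Lambda/k\le\rho/8000$, the theorem follows from \eqref{eq:claim} and \eqref{eq:val1}.

Suppose that \eqref{eq:claim} fails. Partition $\cS$ into at most $M$ nonempty groups $\cS_j$ according to the cell that contains the true type $z(h)$, and put $G_j=|\cS_j|$. Partition the bad hypotheses into groups in the same way.

\emph{Step 1: each group $\cS_j$ has many imitators.}
Fix $j$. Call a cell \emph{typical} if it contains a point that is $4\kappa$-close to $z(h)$ for some $h\in\cS_j$. By Lemma~\ref{lem:MP}, each member of $\cS_j$ falls in a typical cell with probability at least $1-4e^{-\Lambda}$. By Markov's inequality, at least half of the members do so, except with probability $8e^{-\Lambda}\le\delta/4$. In that case some typical cell receives at least $G_j/(2M)$ hypotheses.

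Let $U$ be the number of bad hypotheses that fall in typical cells. Given such a training sample, the representative of that cell is bad with probability at most $2MU/G_j$. Consequently,
\[
\frac\delta2<\frac\delta4+\frac{2M}{G_j}\,\rE U.
\]
There are at most $M^2$ pairs of a typical cell and a bad group. Hence there are a typical cell $C_j$, a bad group $\cB_j$, and a member of $\cB_j$ whose probability $p_j$ of falling in $C_j$ satisfies
\begin{align}
|\cB_j|\,p_j\ge\frac{\delta G_j}{8M^3}.\label{eq:many}
\end{align}
Let $P_j$ be the loss law of that member, and let $h_j\in\cS_j$ witness that $C_j$ is typical.

\emph{Step 2: two laws that are hard to distinguish.}
Lemma~\ref{lem:cond} gives $\bar Q_j$ with $D_j:=\KL(\bar Q_j\|P_j)\le m^{-1}\log(1/p_j)$. By the composition rule, $z(\bar Q_j)$ is $9\kappa$-close to $z(h_j)$. By Lemma~\ref{lem:hell}, $z(P_j)$ is then $(3\sqrt\kappa+2\sqrt{D_j})^2$-close to $z(h_j)$. Since $P_j$ is the law of a bad hypothesis and $(3\sqrt\kappa+2\sqrt\theta)^2\le\rho$, we must have $D_j\ge\theta$.

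Apply Lemma~\ref{lem:hide} with $(a,\sigma)=z(h_j)$ to obtain $Q_j$ and $\tilde P_j$. By \eqref{eq:many} and $M\le n^2$,
\begin{align}
N_j:=1+\Bigl\lfloor\frac{|\cB_j|}{MG_j}\Bigr\rfloor\ge\frac{\delta}{8M^4p_j}\ge e^{mD_j-2\Lambda}.\label{eq:N}
\end{align}

\emph{Step 3: hiding all groups at once.}
For each $j$, reserve $(N_j-1)G_j\le|\cB_j|/M$ members of $\cB_j$. There are at most $M$ indices $j$, so the reserved sets can be chosen disjoint even if some of the groups $\cB_j$ coincide. Form $N_j$ clusters of size $G_j$: the first is $\cS_j$, and the others partition the reserved set.

For $\omega\in\prod_j\{1,\dots,N_j\}$, define an instance $\cQ_\omega$ as follows. All members of a cluster incur the same loss. Among the clusters of index $j$, this loss has law $Q_j$ for cluster $\omega_j$ and law $\tilde P_j$ for the others. Hypotheses outside the clusters keep their marginal laws under $\cP$. The clusters and the remaining hypotheses are mutually independent.

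Let $\pi_\omega$ exchange $\cS_j$ with cluster $\omega_j$ for every $j$, and fix all other hypotheses. Types within a group differ by at most $1/m$ in each coordinate. We also have
\[
\max\{27\kappa,\theta\}+1/m\le\rho,\qquad\max\{6\sqrt\kappa,\sqrt{2\theta}\}+1/m\le\sqrt\rho.
\]
By Lemma~\ref{lem:hide}(i), $\cQ_\omega$ is therefore similar to $\cP$ through $\pi_\omega$.

Draw $\omega$ uniformly, and run the learner of Definition~\ref{df:att} on $n-2k\le(1-\eta)m$ samples from $\cQ_\omega$. The observations outside the clusters of index $j$ are independent of $\omega_j$ and the observations inside them, so they can be treated as internal randomness. By \eqref{eq:N} and Lemma~\ref{lem:hide}(ii), the output lies in cluster $\omega_j$ of index $j$ with probability at most $e^{-\Lambda}$. It thus lies in $\pi_\omega(\cS)$ with probability at most $Me^{-\Lambda}<\delta$. The same bound holds for some fixed $\omega$, contradicting attainability. This proves \eqref{eq:claim}.
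\end{proof}

\subsection{Proof of Theorem~\ref{thm:price}}
\begin{proof}
Implicit constants in this proof depend only on $\zeta$ and $\eta_0$. Let $N=\lfloor s/(20\sqrt\rho)\rfloor$ and $\cH=\{1,\dots,N\}$. Since $\rho\asymp\Lambda/n$, we have $n^\zeta\lesssim N\le n$ and $\log(N/\delta)\asymp\Lambda$ for large $n$. Put
\[
\sigma_i=\frac s4+10i\sqrt\rho\in\Bigl[\frac s4,\frac{3s}4\Bigr],\qquad t=\sqrt{\frac{\log(N/\delta)}{32n}}.
\]
For large $n$, $t\le\min\{1/4,\sqrt\rho\}$ and $ts/2>2\rho$.

Under $\cP_0$, the losses are independent and the $i$th is uniform on $\{1/2-\sigma_i,1/2+\sigma_i\}$. Obtain $\cP_i$ by raising the probability of the lower value of the $i$th loss to $1/2+t$. Under $\cP_i$, every hypothesis other than $i$ has error $2t\sigma_i\ge ts/2\gtrsim s\sqrt{\Lambda/n}$.

We first check that $(0,s)$ is attainable at $\cP_i$. Let $\cQ$ be similar to $\cP_i$ through $\pi$. Then $\pi i$ is optimal because $ts/2>2\rho$, and $\sigma_{\cQ}(\pi i)\le\sigma_i+\sqrt\rho\le s$. Passing from $\cP_0$ to $\cP_i$ changes a standard deviation by at most $2t^2\le\sqrt\rho$. By Lemma~\ref{lem:MP} with $l=n-2k$, with probability at least $1-4Ne^{-\Lambda}\ge\delta$, the sample standard deviation of every $\pi j$ is within $3\sqrt\rho$ of $\sigma_j$. Choosing the hypothesis whose sample standard deviation is nearest to $\sigma_i$ then returns $\pi i$.

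Now fix any learner with $n$ samples. Some $i$ is returned under $\cP_0$ with probability $p_0\le1/N$. Suppose that it is returned under $\cP_i$ with probability $p_1\ge1-\delta$. By data processing,
\[
\KL(\cP_i^n\|\cP_0^n)+\KL(\cP_0^n\|\cP_i^n)\ge(p_1-p_0)\log\frac{p_1(1-p_0)}{p_0(1-p_1)}\ge\Bigl(\frac12-\frac1N\Bigr)\log\frac N{4\delta}.
\]
The left side equals $nt\log\frac{1+2t}{1-2t}\le8nt^2=\frac14\log(N/\delta)$. This is a contradiction for large $n$, so $p_1<1-\delta$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sep}}
\begin{proof}
(i) By Hoeffding's inequality, $|L_m(h^*)-1/2|\le\gamma$ except with probability $2e^{-2m\gamma^2}\le\delta/2$. On this event $r_m(h^*)>0.49$, while $r_m(h)<0.27$ for every other $h$. Since $m\ge12$, $h^*$ is alone in its cell and is a representative. Then \eqref{eq:val1} gives $\cE(\hat h)\le\sqrt{2\Lambda/k}+14\Lambda/k<\gamma$, so $\hat h=h^*$.

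(ii) Let $l\in[n/2,n]$ be the number of samples used. Choose an integer $j$ with $j/l\in[1/2-3\gamma,1/2-2\gamma)$. Write $\mathrm{kl}$ for the Bernoulli divergence, and recall that $\mathrm{kl}(x\|y)\le(x-y)^2/(y(1-y))$. By the standard bound for binomial probabilities, a given suboptimal hypothesis has exactly $j$ losses equal to $3/4$ with probability at least
\[
(l+1)^{-1}e^{-l\,\mathrm{kl}(j/l\,\|\,1/2+2\gamma)}\ge(n+1)^{-1}e^{-102n\gamma^2}.
\]
Except with probability $e^{-\Lambda}+2e^{-n\gamma^2}\le\delta$, some $g$ has this property and $|L_l(h^*)-1/2|\le\gamma$. Then $0<L_l(h^*)-L_l(g)\le5\gamma/2$.

The variances of the empirical laws of $g$ and $h^*$ are at most $1/16$ and at least $1/4-\gamma^2$, respectively. For any center $y\in[0,1]$, the terms $(L_l(g)-y)^2$ and $(L_l(h^*)-y)^2$ differ by at most $5\gamma<3/16-\gamma^2$. Hence $W_l(g)<W_l(h^*)$ for every admissible $W_l$. The penalized objective of $g$ is therefore strictly smaller than that of $h^*$, for every nondecreasing $\varphi$.
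\end{proof}

\end{document}
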